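# PERMANENTAL PROCESSES ON THE LINE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which $\alpha\ge0$ the permanental process with a given stationary covariance function exists on the real line. For Matérn covariances the answer is complete and is the same at every intensity. Every $\alpha$ is possible if $\nu\le\frac12$. If $\nu=p-\frac12$ with $p$ a positive integer, the possible values are the multiples of $\frac12$ and all $\alpha\ge(p-1)/2$. For every other $\nu$ only multiples of $\frac12$ occur. For any covariance that decays faster than every exponential, a permanental Cox process exists only for multiples of $\frac12$; for Gaussian and compactly supported covariances this holds for the point process itself, Cox or not. If the spectral density is regularly varying with index below $-2$, and satisfies further regularity conditions when the index is an even integer, a permanental Cox process with noninteger $2\alpha$ exists if and only if the spectral density is rational. A dichotomy for kernels with smooth power tails is also obtained.

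*Keywords:* Cox process; Gindikin set; Matérn covariance; permanental process; rational spectral density; weighted permanent; Wishart process

2020 Mathematics Subject Classification: Primary 60G55; Secondary 60G15, 62M30

## 1. Introduction

Permanental processes are among the few models for clustered point patterns whose density and moments are both explicit [16], [21]. The parameters are a number $\alpha\ge0$ and a covariance function $C$. On a compact interval $S$, the density with respect to the unit-rate Poisson process is

$$f_\alpha(\mathbf x)=e^{|S|}\det(I+C_S)^{-\alpha}\operatorname{per}_\alpha[\tilde C_S](\mathbf x),\tag{1}$$

where $C_S$ is the integral operator on $L^2(S)$ with kernel $C(y-x)$, $\tilde C_S=C_S(I+C_S)^{-1}$, and

$$\operatorname{per}_\alpha[K](x_1,\dots,x_n)=\sum_\sigma\alpha^{\#\sigma}\prod_{i}K(x_i,x_{\sigma(i)}).$$

Here $\#\sigma$ is the number of cycles of the permutation $\sigma$. When $2\alpha$ is an integer, (1) is the density of a Cox process driven by a sum of squared Gaussian processes. For other $\alpha$ it may take negative values. The pair correlation function is $1+C(x)^2/(\alpha C(0)^2)$, so the issue is whether the strength of clustering can be treated as a continuous parameter.

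### 1.1. The existence problem

Following McCullagh and Møller [16, Section 2.5], let $\mathcal G(K)$ be the set of $\alpha\ge0$ for which $\operatorname{per}_\alpha[K]$ is nonnegative at all configurations. The process exists on $\mathbb R$ precisely when $\alpha$ belongs to

$$\mathcal P(C)=\bigcap_S\mathcal G(\tilde C_S)$$

(see [15], [21]). Let $\mathcal P_{\rm Cox}(C)$ be the subset on which it is a Cox process, and put

$$\mathcal H=\{0,\tfrac12,1,\tfrac32,\dots\},\qquad \mathcal W_r=\mathcal H\cup[\tfrac12(r-1),\infty).$$

Then $\mathcal H\subseteq\mathcal P_{\rm Cox}(C)\subseteq\mathcal P(C)$, and $\bigcap_r\mathcal W_r=\mathcal H$.

### 1.2. Earlier work

Shirai and Takahashi [21] conjectured that every $\alpha\ge\frac12$ is possible for every real covariance, and a stronger conjecture was proposed in [16]. Brändén [4] disproved this, using results of Scott and Sokal [20]: for each $\alpha\notin\mathcal H$, some positive semidefinite matrix has a negative $\alpha$-permanent. That matrix is chosen to suit $\alpha$, so the question remains for any covariance given in advance.

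In the positive direction, Clifford and Wei [6] constructed the process for all $\alpha$ when $C$ is exponential. This is an instance of the infinitely divisible case, studied in [2], [9], and [13]. Bounds depending on the number of sites are given in [18], but they are vacuous for a continuum of sites. In [16, Section 3.1] it is left undecided how far the Cox property extends beyond such examples.

Our obstruction, like that in [4], is Gindikin's theorem [11]. The work lies in producing it inside a prescribed kernel. We tilt the process so that the top eigenvalue of its kernel has high multiplicity, subject to a transversality condition modelled on the strong Arnold property of Colin de Verdière [7]. On the line this requires many independent modes to pass through the same place, which the finite-dimensional state of a Markov model prevents.

### 1.3. Outline

Section 2 gives the known constructions and the obstruction. Section 3 treats covariances that decay faster than every exponential. Section 4 determines $\mathcal P(C)$ and $\mathcal P_{\rm Cox}(C)$ for all Matérn covariances. Section 5 deals with smooth power tails, where the answer can depend on the intensity. Section 6 characterizes rational spectra, under the conditions stated there, as the only ones admitting a Cox process with $\alpha\notin\mathcal H$. It ends with the cases left unresolved here.

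## 2. Constructions and obstructions

### 2.1. Conditions

Throughout, $C$ is a real, continuous, stationary covariance function on $\mathbb R$ with $C(0)>0$. A spectral density, when there is one, is normalized by $C(x)=\int e^{2\pi ix\xi}\varphi(\xi)\,d\xi$. The generating functional of (1) is

$$\mathrm E\prod_{x\in X}(1-u(x))=\det(I+uC)^{-\alpha}.$$

By thinning, $\mathcal P(tC)$ decreases in $t>0$. By rescaling the directing measure, $\mathcal P_{\rm Cox}(C)\subseteq\mathcal P(tC)$ for all $t>0$.

Let $\mathcal E(f)$ be the squared norm in the reproducing kernel Hilbert space of $C$, so that $f(x)^2\le C(0)\mathcal E(f)$. A *potential* is a bounded measurable function $V$ with compact support. If $V\ge0$ or $C(0)\int|V|<1$, then $\mathcal E_V(f)=\mathcal E(f)+\int Vf^2$ defines an equivalent norm, with reproducing kernel

$$C_V=(I+CV)^{-1}C .$$

The choice $V=1_S$ gives $\tilde C_S$. If $C$ has a spectral density, let $\tilde C^{(t)}$ be the covariance with spectral density $t\varphi/(1+t\varphi)$. Letting $S\uparrow\mathbb R$ and using monotone convergence of reproducing kernels [1], we obtain

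$$\mathcal P(tC)\subseteq\mathcal G(\tilde C^{(t)}).\tag{2}$$

A *regular zero* of a map is a zero at which its derivative is onto. Regular zeros persist under small $C^1$ perturbations.

### 2.2. Two constructions

The following proposition collects known constructions in the form we need.

**Proposition 1.** (a) *If $\varphi$ is bounded and $1/\varphi(\xi)$ is a Bernstein function of $\xi^2$, then $\mathcal P_{\rm Cox}(C)=[0,\infty)$.*

(b) *If $\varphi$ is rational with denominator of degree $2p$, then $\mathcal P_{\rm Cox}(C)\supseteq\mathcal W_p$.*

*Proof.* It suffices to find a nonnegative process $\Lambda$ with

$$\mathrm E\exp\Big(-\sum_i u_i\Lambda(x_i)\Big)=\det\big(I+\operatorname{diag}(u)[C](\mathbf x)\big)^{-\alpha}.\tag{3}$$

Such a process is continuous in mean square, and Riemann sums show that a measurable version drives the required Cox process.

In (a), $C$ is the finite Green function of a killed subordinate Brownian motion. For a finite Green function, $\Lambda$ exists for every $\alpha$ by [9, Theorem 3.1].

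In (b), a Gaussian process with covariance $C/2$ can be written as $c^\top Y(x)$, where $Y$ is a stationary Gauss–Markov process in $\mathbb R^p$ [8]. Write a transition as $Y'=MY+N(0,\Sigma/2)$. For $2\alpha\ge p-1$, the formula

$$\mathrm E[e^{-\operatorname{tr}TW'}\mid W]=\det(I+\Sigma T)^{-\alpha}\exp\big(-\operatorname{tr}MWM^\top T(I+\Sigma T)^{-1}\big)$$

defines a Markov kernel on the positive semidefinite $p\times p$ matrices [5], [12]. Start from the corresponding central Wishart law. Iteration shows that every joint Laplace transform has the form $F^\alpha$, with $F$ independent of $\alpha$. For $\alpha=\frac12$ the same formulae describe $YY^\top$, which identifies $F$. Hence $\Lambda=c^\top Wc$ satisfies (3). ∎

### 2.3. Complete monotonicity

The completely monotone functions on $(0,\infty)^m$ are the Laplace transforms of positive measures on $[0,\infty)^m$, and the class is closed under finite pointwise limits (see [20]). Write $K_\mu$ for the operator on $L^2(\mu)$ with kernel $K$.

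**Lemma 1.** *Let $K$ be a continuous covariance on a compact set, let $\alpha\in\mathcal G(K)$, and let $\mu$ be a finite measure with $\|K_\mu\|\le1$. Let $h_1,\dots,h_m$ be bounded nonnegative functions with $\inf\sum h_l>0$, and put $\mu_u=\exp(-\sum u_lh_l)\mu$. Then $u\mapsto\det(I-K_{\mu_u})^{-\alpha}$ is completely monotone.*

*Proof.* Since $\|K_{\mu_u}\|<1$, the function equals $\sum_n\frac1{n!}\int\operatorname{per}_\alpha[K]\,d\mu_u^{\otimes n}$ [16], [21]. This is the Laplace transform of a positive measure. ∎

**Lemma 2.** *Let $S_1,\dots,S_m$ be positive semidefinite matrices spanning the symmetric $r\times r$ matrices. If $\det(\sum u_lS_l)^{-\alpha}$ is completely monotone, then $\alpha\in\mathcal W_r$.*

*Proof.* Retain a basis and let the other $u_l$ tend to 0. The retained matrices have no common null vector. Thus $\det(T)^{-\alpha}$ is the Laplace transform of a positive measure on symmetric matrices, for $T$ in an open set of positive definite matrices. Exponential tilting and a congruence give a random symmetric matrix with characteristic function $\det(I-iT)^{-\alpha}$. By Gindikin's theorem [11], [17], such a matrix exists only for $\alpha\in\mathcal W_r$. ∎

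### 2.4. Decoupled sites

Let $C(0)\int|V|<1$. We say that $V$ *decouples* the sites $x_1,\dots,x_r$ if it is a regular zero of the map $V\mapsto(C_V(x_a,x_b))_{a<b}$. Put $\psi_a=C_V(\cdot,x_a)$. The derivative of the map in the direction $U$ is $(-\int U\psi_a\psi_b)_{a<b}$, so regularity means that these products are linearly independent.

**Lemma 3.** *If a potential $V\le t/2$ decouples $r$ sites, then $\mathcal P(tC)\subseteq\mathcal W_r$.*

*Proof.* Since $(tC)_{V/t}=tC_V$, we may take $t=1$. Evaluation at the sites shows that the products $\psi_a\psi_b$, $a\le b$, are linearly independent. Choose an interval $S$ on which they remain so, containing the sites and the support of $V$. Put

$$\mu=(1-V)1_S\,dx+\sum_a\delta_{x_a}/C_V(x_a,x_a).$$

The $\psi_a$ are orthogonal for $\mathcal E_V$. By Bessel's inequality, $\mathcal E_V(f)\ge\sum_af(x_a)^2/C_V(x_a,x_a)$, with equality exactly on their span. This inequality can be rewritten as $\mathcal E_{1_S}(f)\ge\int f^2d\mu$. Hence, with $K=\tilde C_S$, the largest eigenvalue of $K_\mu$ is 1, and its eigenspace is spanned by the $\psi_a$.

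By independence of the products, there are bounded functions $h_l\ge1$ such that the matrices $S_l=(\int h_l\psi_a\psi_b\,d\mu)_{a,b}$ span the symmetric matrices. Taking a Schur complement onto the top eigenspace gives

$$\det(I-K_{\mu_{\varepsilon u}})=c\,\varepsilon^r\det\Big(\sum u_lS_l\Big)(1+o(1)),\qquad\varepsilon\downarrow0,$$

with $c>0$. Now apply Lemmas 1 and 2. ∎

## 3. Rapidly decaying covariances

### 3.1. One-way limits

Conjugation by a positive function does not affect the zeros of $C_V$, but it can make the kernel nearly triangular. Call a strictly upper triangular matrix $k$ a *one-way limit* of $C$ if, along some sequence, there are disjoint intervals $I_i=[x_i,x_i+\ell]$, a positive continuous function $g$ on their union, and numbers $\varepsilon\downarrow0$ such that

$$\varepsilon\,g(x)^{-1}C(y-x)\,g(y)\to k_{ij}\quad\text{uniformly for }x\in I_i,\ y\in I_j .$$

The limit is *mild* if also $\varepsilon/\ell\to0$. Put

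$$\Gamma(v)=(I-k\operatorname{diag}v)^{-1}k .$$

Thus $\Gamma_{ij}(v)$ is a sum over increasing paths from $i$ to $j$, with a factor $k$ for each step and a factor $v$ for each intermediate index. We say that $k$ *decouples $r$ indices* if $v\mapsto(\Gamma_{i_ai_b}(v))_{a<b}$ has a real regular zero for some $i_1<\dots<i_r$.

**Lemma 4.** *If a one-way limit of $C$ decouples $r$ indices, then $\mathcal P_{\rm Cox}(C)\subseteq\mathcal W_r$. If the limit is mild, then $\mathcal P(C)\subseteq\mathcal W_r$.*

*Proof.* Let $V=-(\varepsilon/\ell)\sum v_i1_{I_i}$, so that $\int|V|\to0$. After rescaling the intervals to unit length, the conjugated operators converge in the supremum operator norm. The limit of $-CV$ is nilpotent, so

$$\varepsilon\,g(x)^{-1}C_V(x,y)\,g(y)\to\Gamma_{ij}(v),\qquad x\in I_i,\ y\in I_j,\tag{4}$$

locally uniformly in complex $v$. The derivatives in $v$ therefore converge too, and eventually some such $V$, with $v$ bounded, decouples $r$ sites. Lemma 3 applies for sufficiently large $t$, and for $t=1$ if the limit is mild. ∎

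### 3.2. A triangular array

Consider the indices $(n,i)$, $1\le i\le n\le N$, ordered by the *layer* $n$. Let

$$k_{(n,i),(n+1,i')}=c_{i'-i},\tag{5}$$

with all other entries zero.

**Lemma 5.** *For each $r$ there is an $N$ with the following property. If $c_0c_1\ne0$ and the matrices $(c_{i'-i})_{i,i'\le n}$ are nonsingular for $n\le N$, then (5) decouples $r$ indices.*

*Proof.* Let $T:\mathbb R^n\to\mathbb R^{n+1}$ be given by $(Tz)_{i'}=\sum_iz_ic_{i'-i}$. It is injective, and $Te_i$ has nonzero entries at $i$ and $i+1$. All entries of $v$ will be nonzero. The first chosen index is $(1,1)$.

Suppose that $j$ indices have been chosen below layer $n$, and that $v$ has been fixed below layer $n$. Suppose also that the corresponding rows of $\Gamma$, restricted to layer $n$, span a $j$-dimensional space $Y\subseteq\mathbb R^n$. In the next layer they span $Y'=T(vY)$, where $v$ acts coordinatewise.

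We first arrange that $Y$ contains no coordinate vector. Let $Z=\{i:e_i\in Y\}$. For generic $v$, a given vector lies in $vY$ only if it is supported in $Z$. Apply this to the finitely many vectors that $T$ maps to coordinate vectors. It follows that, for generic $v$, every coordinate vector in $Y'$ lies in $T\mathbb R^Z$. If $Z\neq\emptyset$, this space has dimension $|Z|$, while the union of the supports of its elements contains the larger set $Z\cup(Z+1)$. So it contains fewer than $|Z|$ coordinate vectors. After at most $j$ layers none is left. Relabel this layer as $n$.

Choose $(2n,n)$ as the next index. Each $B_i=\Gamma_{(n,i),(2n,n)}$, $i\le n$, is a nonzero polynomial in the intermediate values of $v$. Indeed, there is a path with increments 0 and 1, and distinct paths give distinct monomials. Fix the intermediate values so that every $B_i\ne0$.

Since $Y$ contains no coordinate vector, some $w\in Y^\perp$ has no zero entry. In layer $n$ set $v_i=w_i/B_i$. The $j$ new entries of $\Gamma$ have the form $\sum_iy_iv_iB_i$, with $y$ running through a basis of $Y$. They vanish, and their derivative in the layer-$n$ variables has rank $j$.

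In layer $2n$ the old rows are still independent and vanish at $n$. The new index contributes $Te_n$ to the following layer, so there are $j+1$ independent rows there. Later variables do not affect earlier equations, so the full derivative is block triangular and onto. The number of layers used is bounded in terms of $r$. ∎

### 3.3. Nonexistence

**Theorem 1.** *Suppose that $e^{\kappa|x|}C(x)\to0$ as $|x|\to\infty$, for every $\kappa$. Then $\mathcal P_{\rm Cox}(C)=\mathcal H$. Moreover, $\mathcal P(C)=\mathcal H$ if either*

(a) *$C$ has compact support, or*

(b) *for some $A\ge0$ and all large $x$, $C$ is differentiable and $|C'(x)|\le x^A|C(x)|$.*

*Proof.* We obtain (5) as a one-way limit, using a growth argument of the kind familiar in Wiman–Valiron theory [14]. Let $m(\kappa)$ maximize $|C(x)|e^{\kappa x}$. The function $m$ is finite and nondecreasing, and it is positive for large $\kappa$.

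Given $\delta>0$, there are arbitrarily large $\kappa$ with

$$m(\kappa+2h)\le(1+\delta)m(\kappa),\qquad h=\delta^{-2}m(\kappa)^{-1/2}.$$

Otherwise, iterating $\kappa\mapsto\kappa+2h$ would make $m$ grow geometrically along a bounded sequence. Choose such $\kappa\to\infty$ as $\delta\to0$. Write $m=m(\kappa)$ and $\Delta=m(\kappa+h)$, and define

$$F(x)=\varepsilon e^{(\kappa+h)x}C(x),$$

with $\varepsilon$ chosen so that $\max|F|=|F(\Delta)|=1$. Comparison with the maximizers at $\kappa$ and $\kappa+2h$ gives

$$|F(x)|\le\min\{e^{h(x-m)},\ e^{h((1+\delta)m-x)}\}.$$

Hence $F\to0$ uniformly on $|x-\Delta|\ge2\delta m$. Taking $x=0$ gives $\varepsilon C(0)\le\exp(-\sqrt m/\delta^2)$.

Take $N$ from Lemma 5 and put $\eta=1/(2\,N!)$. Let $d\in(0,2\delta m)$ be the largest number with $|F(\Delta+d)|=\eta$. Use the points $x_{(n,i)}=n\Delta+id$ and the function $g(x)=e^{(\kappa+h)x}$. Along a subsequence, $F(\Delta+ld)\to c_l$ for $|l|\le N$, where

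$$|c_0|=1,\qquad|c_1|=\eta,\qquad|c_l|\le\eta\ \ (l\ge1),\qquad|c_l|\le1\ \ (l<0).$$

The determinants in Lemma 5 then have modulus at least $1-N!\,\eta>0$. All entries other than those from one layer to the next tend to 0. By continuity we may choose $\ell$ small enough that (5) is a one-way limit. Lemmas 4 and 5, for all $r$, give the first assertion.

In case (a), let $R$ be the right endpoint of the support. Then $\Delta\to R$. Fix one term of the sequence with $2\Delta-Nd>R$, denote its $\varepsilon$ by $\varepsilon_0$, and put $c_l=F(\Delta+ld)$. These numbers satisfy the same bounds. Now let a new $\varepsilon$ tend to 0, take $\ell=\sqrt\varepsilon$, and multiply $g$ by $(\varepsilon_0/\varepsilon)^n$ in layer $n$. Entries that skip a layer vanish identically, and those within a layer or directed backwards are $O(\varepsilon)$. So (5) is a mild limit.

In case (b), we may assume that the support is unbounded, so that $\Delta\to\infty$. From $F'(\Delta)=0$ we get $\kappa+h\le\Delta^A$. Hence $F'=O(\Delta^A)$ on $[\Delta/2,2\Delta]$, and $d$ is at least a constant times $\Delta^{-A}$. We may therefore take $\ell=\Delta^{-A-1}$, and then $\varepsilon/\ell\to0$. ∎

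Case (a) includes the triangular, spherical, and Wendland covariances. Case (b) includes $C(x)=t\exp(-|x|^\gamma)$ for $1<\gamma\le2$ and every $t>0$. For $0<\gamma\le1$ this covariance is a mixture of exponentials. Then $\varphi$ is a Stieltjes function of $\xi^2$, its reciprocal is a Bernstein function [19, Theorem 7.3], and every $\alpha$ is possible by Proposition 1(a).

## 4. The Matérn covariance

### 4.1. Exponential tails with a growing factor

Suppose that

$$C(x)\sim c\,x^be^{-\lambda x},\qquad x\to\infty,\quad b,c,\lambda>0.\tag{6}$$

For any $\tau_1<\dots<\tau_N$, take $x_i=L\tau_i$, $\ell=1$, $g(x)=e^{\lambda x}$, and $\varepsilon=1/(cL^b)$. As $L\to\infty$ we obtain the mild one-way limit with entries $k(\tau_i,\tau_j)$, where

$$k(\sigma,\tau)=(\tau-\sigma)_+^b .$$

**Lemma 6.** *Let $Y$ be a finite-dimensional space of continuous functions on $(0,1]$. Suppose that, whenever $0<\sigma\le\sigma'<1$, no element of $Y$ agrees with $k(\sigma,\cdot)$ on $(\sigma',1)$. Then there are points $\sigma_1<\dots<\sigma_m$ in $(0,1)$ such that the map from $v\in\mathbb R^m$ to the functional*

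$$y\mapsto y(1)+\sum_lv_l\,\Gamma_{\sigma_l,1}(v)\,y(\sigma_l),\qquad y\in Y,$$

*has a regular zero. Here $\Gamma$ is formed from $k$ on $\{\sigma_1,\dots,\sigma_m,1\}$.*

*Proof.* Put $w_l=v_l\Gamma_{\sigma_l,1}$. Decomposing a path at its first step gives

$$\Gamma_{\sigma_l,1}=B_l(w):=k(\sigma_l,1)+\sum_{l'>l}w_{l'}k(\sigma_l,\sigma_{l'}).$$

Where all the $B_l$ are nonzero, $v_l=w_l/B_l(w)$ defines a triangular local diffeomorphism. So it suffices to solve the linear equations $y(1)+\sum w_ly(\sigma_l)=0$, with full rank and with every $B_l(w)\neq0$.

Let $q=\dim Y$, and choose $\sigma_1<\dots<\sigma_q$ at which the values determine an element of $Y$. This gives full rank. The affine function $B_l$ vanishes on all solutions only if $k(\sigma_l,\cdot)$ agrees with an element of $Y$ at all of $\sigma_1,\dots,\sigma_m,1$. By hypothesis, this can be excluded for $l\le q$ by adding finitely many points in $(\sigma_q,1)$. It is impossible for $l>q$, since $k(\sigma_l,\cdot)$ then vanishes at $\sigma_1,\dots,\sigma_q$ but not at 1. A generic solution therefore has every $B_l\ne0$. ∎

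**Theorem 2.** *If (6) holds and $b$ is not an integer, then $\mathcal P(C)=\mathcal H$.*

*Proof.* We decouple the points $1,\dots,r$ in turn, inserting auxiliary points between consecutive integers. Suppose that the construction is complete up to $j$. For $a\le j$ and $\tau>j$, let $y_a(\tau)=\Gamma_{a,\tau}$, computed with the points chosen so far. This is $(\tau-a)^b$ plus a combination of the functions $(\tau-\sigma)^b$ with $a<\sigma\le j$.

Since $b$ is not an integer, the functions $(\tau-\sigma)^b$ with distinct $\sigma$ are independent on every interval to the right of all the $\sigma$. Indeed, their Wronskian is a nonzero multiple of a Vandermonde determinant. So $y_1,\dots,y_j$ are independent, and their span satisfies the hypothesis of Lemma 6 on $(j,j+1]$.

Insert the points supplied by that lemma. Decomposing a path at the first new point that it visits gives

$$\Gamma_{a,j+1}=y_a(j+1)+\sum_ly_a(\sigma_l)\,v_l\,\Gamma_{\sigma_l,j+1}.$$

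These $j$ entries have a regular zero in the new variables, and the earlier entries are unaffected. Lemma 4 now applies for every $r$. ∎

### 4.2. The complete answer

The Matérn covariance with smoothness $\nu>0$ has spectral density proportional to $(\lambda^2+4\pi^2\xi^2)^{-\nu-1/2}$.

**Theorem 3.** *For a Matérn covariance with any variance and any range,*

$$\mathcal P(C)=\mathcal P_{\rm Cox}(C)=\begin{cases}[0,\infty)&\text{if }\nu\le\frac12,\\ \mathcal W_p&\text{if }\nu=p-\frac12,\ p=2,3,\dots,\\ \mathcal H&\text{otherwise.}\end{cases}$$

*Proof.* The first case follows from Proposition 1(a). For $\nu>\frac12$, (6) holds with $b=\nu-\frac12$, so the third case follows from Theorem 2.

In the second case, Proposition 1(b) gives one inclusion. For the other, we decouple $p$ sites by a potential that is arbitrarily small in both $L^1$ and $L^\infty$, and apply Lemma 3. Take $\lambda=1$. Then $C(x)$ is $e^{-|x|}$ times a polynomial of degree $p-1$ in $|x|$, and it is a multiple of the Green function of $(1-d^2/dx^2)^p$.

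*A local potential.* Fix $j\le p-1$. For a potential $U$ and a site $x$, put

$$\chi_U(dy)=\delta_x(dy)-U(y)C_U(y,x)\,dy,$$

so that $C_U(\cdot,x)=C*\chi_U$. We claim that there are $x$ and an arbitrarily small $U$ which is a regular zero of

$$M(U)=\Big(\int y^le^{-y}\chi_U(dy)\Big)_{0\le l<j}.\tag{7}$$

Apply Lemma 6 to the polynomials $P$ of degree less than $j$, which is permitted because $j\le b$. Take $x=L$, and let $U$ be the potential in the proof of Lemma 4. By (4), $\int P(y/L)e^{L-y}\chi_U(dy)$ converges to the functional in Lemma 6, locally uniformly in complex $v$. The claim follows on fixing a large $L$.

*The existing sites.* Suppose that a small $V$ decouples $x_1<\dots<x_j$; for $j=1$ take $V=0$. Far to the right, $\psi_a(y)=e^{-y}P_a(y)$ with $P_a$ a polynomial.

These polynomials are independent. To see this, suppose that $\psi=\sum z_a\psi_a$ vanishes far to the right, and let $a$ be the largest index with $z_a\ne0$. On $(x_a,\infty)$, $\psi$ solves a homogeneous linear differential equation with bounded coefficients, so it vanishes there. This contradicts $\psi(x_a)=z_aC_V(x_a,x_a)\ne0$.

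Next, there are invertible matrices $A_R$, growing at most polynomially as $R\to\infty$, such that

$$A_R\big(P_a(R+y)\big)_{a\le j}\to(y^l)_{l<j}\tag{8}$$

coefficientwise. Indeed, pass to a monic basis with distinct degrees $d_a$. Then $R^{-d_a}P_a(R+Rz)\to(1+z)^{d_a}$, and these limits have nonzero Wronskian at $z=0$. So there are combinations of the form $z^l+O(z^j)$ with bounded coefficients. Multiply by $R^l$ and put $z=y/R$.

*Adding a site.* Let $V_u$ and $U_v$ be finite-dimensional affine families through $V$ and $U$, on which the two zeros remain regular. Put $W=V_u+U_v(\cdot-R)$. On the two separated regions, write $C=C^0+B$, with $C^0$ block diagonal and $B=O(R^{p-1}e^{-R})$. Then

$$C_W=(I+C^0W)^{-1}C^0+(I+C^0W)^{-1}B(I+WC^0)^{-1}+O(\|B\|^2).$$

Consequently, uniformly for complex $(u,v)$ near 0,

$$C_W(x_a,x_{a'})=C_{V_u}(x_a,x_{a'})+O(R^{2p}e^{-2R}),$$

$$C_W(x_a,x+R)=\int C_{V_u}(x_a,y+R)\,\chi_{U_v}(dy)+O(R^{2p}e^{-2R}).$$

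Substitute $u=e^{-R}u'$. Multiply the first group of expressions, for $a<a'$, by $e^R$, and the second group by $e^RA_R$. The first converges to a surjective linear function of $u'$. By (8), the second converges to $M(U_v)$. The limit has a regular zero at the origin, so for large $R$ some $W$ decouples $x_1,\dots,x_j,x+R$. Induction up to $j=p-1$ completes the proof. ∎

For example, $\nu=\frac32$ permits every $\alpha\ge\frac12$, whereas $\nu=\frac52$ excludes the interval $(\frac12,1)$. The values $\nu=1$ and $\nu=2$ permit only multiples of $\frac12$.

## 5. Slowly decaying covariances

In this section and the next, *smooth convergence* means locally uniform convergence on $(0,\infty)$ together with all derivatives.

### 5.1. Stable measures

Call a signed measure $\sum_if_i\delta_{y_i}$, with finitely many atoms and all $f_i\neq0$, *stable* for a stationary kernel $K$ if

$$\sum_{i<j}K(y_i-y_j)f_if_j(z_i-z_j)^2>0\quad\text{for all nonconstant }z.\tag{9}$$

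The form in (9) is that of the matrix $D-[K]$ evaluated at $(f_iz_i)_i$, where $D$ is diagonal with $D_i=([K]f)_i/f_i$. So stability says that $D-[K]$ is positive semidefinite with null space spanned by $f$. This is an open condition on $f$ and $[K]$.

**Lemma 7.** *Let $K_h$, $h\downarrow0$, be continuous stationary covariances with $\alpha\in\mathcal G(K_h)$. Suppose that*

(i) *$K_h(hx)\to K_0(x)$ pointwise, $K_0(0)>0$, and for every $q$ some $K_0$-stable measure annihilates the polynomials of degree at most $q$;*

(ii) *$K_h/\beta_h\to A$ smoothly for some positive $\beta_h\to0$, where $A$ is not an exponential polynomial on $(0,\infty)$.*

*Then $\alpha\in\mathcal H$.*

*Proof. Ranks.* The infinite Hankel matrices $(A^{(i+j)}(x))_{i,j\ge0}$ have unbounded rank as $x$ varies. Suppose instead that the maximal rank is $\rho$, with $0<\rho<\infty$. On the open set where it is attained, Kronecker's theorem [10, Chapter XV] says that the leading $\rho\times\rho$ block is nonsingular and that

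$$A^{(i+\rho)}(x)=\sum_{j<\rho}a_j(x)A^{(i+j)}(x),\qquad i\ge0.$$

The $a_j$ are smooth, and differentiation shows that they are locally constant. On a component of the set, the determinant of the leading block is therefore a nonzero exponential, by Abel's formula. It cannot vanish at an endpoint in $(0,\infty)$. So the component is $(0,\infty)$ and $A$ is an exponential polynomial, contrary to (ii).

*Prescribing interactions.* Fix $r$. Choose an $n\times r$ matrix $E$ with $E^\top E=I$, such that the outer products of its rows span the symmetric $r\times r$ matrices. Put $N=r+n$ and

$$J=\begin{pmatrix}0&E^\top\\E&0\end{pmatrix}.$$

Choose $x_*$ and $q$ such that $(A^{(i+j)}(x_*))_{i,j\le q}$ has rank greater than $4rn$. Take distinct points $x_1,\dots,x_r$ near 0 and $x_{r+1},\dots,x_N$ near $x_*$, so that this rank bound holds at every difference between the groups.

A *jet* at $x_a$ is a functional $\theta(F)=\sum_{l\le q}\theta_lF^{(l)}(x_a)/l!$. Pair two jets at different points by applying them to $A(|y-x|)$.

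For each pair $a\le r<b$ in turn, choose jets $\theta^{ab}$ at $x_a$ and $\theta^{ba}$ at $x_b$ with pairing 1, each orthogonal to all previously chosen jets at other points. At most $2rn$ linear conditions are imposed on each, so the rank bound permits this. Set $\theta^a=\sum_b\theta^{ab}$ for $a\le r$, and $\theta^b=\sum_aJ_{ab}\theta^{ba}$ for $b>r$. Then $\theta^a$ and $\theta^b$ have pairing $J_{ab}$ for all $a\ne b$.

*Realizing the jets.* Let $\sum f_i\delta_{y_i}$ be as in (i). It has more than $q+1$ atoms, so there are weights $f^a\to f$ with

$$\sum_if^a_iy_i^l=h^{q+1/2-l}\theta^a_l,\qquad l\le q.$$

By Taylor's formula,

$$\sum_if_i^aF(x_a+hy_i)=h^{q+1/2}\big(\theta^a(F)+O(h^{1/2})\big)\tag{10}$$

for smooth $F$. On the $N$ clusters $\{x_a+hy_i\}_i$, write $[K_h]=K^0+B$, with $K^0$ block diagonal. Choose $D$ diagonal so that $(D-K^0)f^a=0$ for every $a$. By stability, $D-K^0$ is uniformly positive definite on the orthogonal complement of the $f^a$. Also $D$ has a positive limit, and $(f^a)^\top Df^a\to d>0$.

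Put $\delta=\beta_hh^{2q+1}$. By (ii) and (10),

$$B=O(\beta_h),\qquad|Bf^a|^2=O(\beta_h\delta),\qquad(f^a)^\top Bf^b=\delta(J_{ab}+o(1)).$$

For $u\in(0,\infty)^N$, let $D(u)$ be $D$ multiplied on cluster $a$ by $\exp(\delta(1+u_a)/d)$. The Schur complement of $D(u)-[K_h]$ onto the span of the $f^a$, in that basis, is

$$\delta\big(I-J+\operatorname{diag}u+o(1)\big).$$

Since $I-J$ is positive semidefinite, $D(u)-[K_h]$ is positive definite for small $h$.

Fix $u^0\in(0,\infty)^N$ and apply Lemma 1 to the measure with masses $1/D_i(u^0)$. Normalize, let $h\to0$, and then let $u^0\to0$. It follows that $\det(I-J+\operatorname{diag}u)^{-\alpha}$ is completely monotone.

The null space of $I-J$ is $\{(z,Ez):z\in\mathbb R^r\}$. Replace $u$ by $\varepsilon u$ and let $\varepsilon\to0$. Then $\det(\sum u_ae_ae_a^\top)^{-\alpha}$ is completely monotone, where the $e_a$ are the rows of $I_r$ and of $E$. Lemma 2 gives $\alpha\in\mathcal W_r$, and $r$ was arbitrary. ∎

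### 5.2. A dichotomy

Say that $K$ has a *smooth power tail* if $K(Lx)/K(L)\to x^{-\gamma}$ smoothly as $L\to\infty$, for some $\gamma>0$.

**Theorem 4.** *Let $K$ be a continuous stationary covariance with a smooth power tail. If $K$ takes a negative value, then $\mathcal G(K)=\mathcal H$.*

*Consequently, if $C$ has a bounded spectral density and $\tilde C^{(1)}$ has a smooth power tail, then $\mathcal P(C)=[0,\infty)$ when $\tilde C^{(1)}\ge0$ everywhere, and $\mathcal P(C)=\mathcal H$ otherwise.*

*Proof.* We use Lemma 7 with $K_h(x)=K(x/h)$, $\beta_h=|K(1/h)|$, and $A(x)=\pm x^{-\gamma}$. Only the stable measures need to be constructed.

If $K(y)<0$, then $\delta_0-\delta_y$ is stable and annihilates constants. Suppose that a stable measure $\sum f_i\delta_{y_i}$ annihilates the polynomials of degree less than $q$, where $q\ge1$, but has nonzero $q$th moment. For a jet $\theta$ of order $q$ at 0, let $\theta'$ be the jet of order $q$ at 1 for which $\theta+\theta'$ annihilates the polynomials of degree at most $q$. Expanding about $y=1$ gives

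$$\theta_x\theta'_y\,(y-x)^{-\gamma}=-\theta_x\theta_y\sum_{l\le q}\binom{\gamma+l-1}{l}(1-y)^l(1-x)^{-\gamma-l}.$$

This is negative when $\theta$ is evaluation at 0, and positive when $\theta$ is the first derivative at 0. We can therefore choose $\theta$ with $c:=\theta_x\theta'_yA(y-x)>0$. After a small perturbation, $\theta_q$ and $\theta'_q$ are both nonzero.

Choose weights $f^1$ and $f^2$ on the atoms $y_i$ with moments $h^{q-l}\theta_l$ and $h^{q-l}\theta'_l$, $l\le q$, converging to nonzero multiples of $f$. The measure

$$\sum_if_i^1\delta_{y_i}+\sum_if_i^2\delta_{y_i+1/h}$$

annihilates the polynomials of degree at most $q$.

To check stability, consider the coefficients in (9) that join the two clusters. Each is $O(\beta_h)$. By Taylor's formula, their row and column sums are $O(\beta_hh^q)$, and their total is $\beta_hh^{2q}(c+o(1))$. Let $\zeta$ be the difference between the two cluster means of $z$, and let $z'$ be $z$ with these means removed. For small $h$, the form (9) is at least

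$$c_1|z'|^2+\tfrac12c\,\beta_hh^{2q}\zeta^2-c_2\beta_hh^q|\zeta||z'|,$$

with constants $c_1,c_2>0$. Since $\beta_h\to0$, this is positive unless $z$ is constant. Induction on $q$ proves the first assertion.

For the second, put $K=\tilde C^{(1)}$. If $K$ takes a negative value, use (2). If $K\ge0$, then $\tilde C_S=\sum_{n\ge0}K(1_{S^c}K)^n\ge0$, where the series converges because $\|K\|<1$. So (1) is nonnegative for all $\alpha$. ∎

As an example, take the Cauchy covariance with $\varphi(\xi)=e^{-|\xi|}$. The spectral density of $\tilde C^{(t)}$ is $t/(t+e^{|\xi|})$, and integration by parts gives a smooth power tail with $\gamma=2$. For $t\le1$ this spectral density is convex on $(0,\infty)$, so $\tilde C^{(t)}\ge0$ by Pólya's criterion. As $t\to\infty$, the rescaled kernel tends to $\sin x/x$, so it takes negative values.

Since $\mathcal P(tC)$ decreases in $t$, there is a critical value $t_c\in[1,\infty)$. Every $\alpha$ is possible for $t\le t_c$, and only multiples of $\frac12$ are possible for $t>t_c$.

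## 6. The Cox property and rational spectra

For a Cox process all intensities are available, so the high frequencies can be used. Suppose that $\varphi$ is regularly varying at infinity with index $-2s$, where $s>1$. In the Matérn family this corresponds to $\nu>\frac12$. If $s$ is an integer, suppose also that $1/\varphi$ is locally integrable, that $\varphi$ is smooth for large $\xi$, and that

$$\varphi^{(l)}(\xi)=O(\varphi(\xi)/\xi^l),\qquad\xi\to\infty,\quad l\ge1.\tag{11}$$

**Theorem 5.** *Under these conditions, $\mathcal P_{\rm Cox}(C)\ne\mathcal H$ if and only if $\varphi$ is almost everywhere equal to a rational function.*

*Proof.* One direction is Proposition 1(b). For the other, let $\alpha\in\mathcal P_{\rm Cox}(C)$ and suppose that $\varphi$ is not rational. Put $a=1/\varphi$, $t=a(1/h)$, and $K_h=h\tilde C^{(t)}$. By (2), $\alpha\in\mathcal G(K_h)$. By Potter's bounds [3] and dominated convergence,

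$$K_h(hx)\to K_0(x):=\int\frac{e^{2\pi ix\xi}}{1+|\xi|^{2s}}\,d\xi .$$

In particular, $\alpha\in\mathcal G(K_0)$.

We need a second limit. If $a$ is locally integrable and (11) holds, then

$$t\,\tilde C^{(t)}\to-\hat a\quad\text{smoothly as }t\to\infty,\tag{12}$$

where $\hat a$ is the distributional Fourier transform. Indeed, the spectral density on the left is $t-ta/(t+a)$, and the constant contributes only at the origin. The second term converges to $a$ locally in $L^1$. For large $|\xi|$, its derivatives converge pointwise and are $O(a(\xi)/|\xi|^l)$, uniformly in $t$. Split it with a smooth cutoff, and integrate the high-frequency part by parts repeatedly. Dominated convergence then gives (12).

*Noninteger $s$.* The same calculation applies to the function $a(\xi)=|\xi|^{2s}$, whose Fourier transform on $(0,\infty)$ is a nonzero multiple of $x^{-1-2s}$. By scaling, it shows that $K_0$ has a smooth power tail. If $K_0$ were nonnegative, it would be a probability density with characteristic function $1-o(\xi^2)$, and hence with variance zero. So $K_0$ takes a negative value, and Theorem 4 gives $\alpha\in\mathcal H$.

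*Integer $s\ge2$.* We verify the conditions of Lemma 7. The poles of $1/(1+\xi^{2s})$ nearest the real axis have nonzero real part, so

$$K_0(x)=e^{-\lambda x}\big(c\cos(\omega x+\vartheta)+o(1)\big),\qquad x\to\infty,$$

with $c,\lambda,\omega>0$. Take $\Delta$ large with $\cos(\omega\Delta+\vartheta)=-1$, and consider

$$\sum_{j=0}^{q+1}(-1)^j\binom{q+1}j\delta_{j\Delta}.$$

This measure annihilates the polynomials of degree at most $q$. In (9), the coefficients for neighbouring atoms are positive and of order $e^{-\lambda\Delta}$, while all others are $O(e^{-2\lambda\Delta})$. It is therefore stable, which gives (i).

By (12), the convergence in (ii) holds with $\beta_h=h/t$ and $A=-\hat a$. Suppose that $A$ were an exponential polynomial on $(0,\infty)$. Since $\hat a$ is even, some nonzero differential operator with constant coefficients would map it to a distribution supported at the origin. A nonzero polynomial multiple of $a$ would then be a polynomial, making $\varphi$ rational. Hence Lemma 7 applies, and $\alpha\in\mathcal H$. ∎

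Within this class, then, a Cox process with noninteger $2\alpha$ exists exactly when the underlying Gaussian process is a linear function of a finite-dimensional Gauss–Markov process.

These results do not classify all stationary covariances. They do not decide band-limited covariances, analytic covariances with a pure exponential tail such as $1/\cosh x$, or general spectra with $s\le1$. For a rational spectrum outside the Matérn family, we have not determined whether the inclusion in Proposition 1(b) is an equality.
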